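# Hearing a glassy landscape from a single trap: an inverse spectral theorem on the Bethe lattice for $T>1/2$

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the Bouchaud trap model on a sparse network, the return probability to a node is a single function of time that depends on the depths of all the traps. We ask how much of the landscape it determines. On the Bethe lattice of any given connectivity $c\ge3$, and at any temperature $T>1/2$ (the glass transition is at $T=1$), we prove that it determines everything. Within a set of landscapes of probability one, it fixes the depth of every trap, up to the symmetries of the lattice that preserve the observed node. The slow modes alone are enough: once the lifetime of the observed trap is given, it suffices to know its local density of states in an arbitrarily small neighbourhood of zero. The proof uses the quantised weights of the spectral lines of remote deep traps, and the way these weights vanish at the antiresonances of a nearer one. As a consequence, on a large random regular graph with $T>1/2$, the depths within a fixed distance of a node can be estimated from a number of excursion times that does not grow with the graph.

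## 1 Introduction

Trap models describe a glass as a point hopping among the minima of a rugged energy landscape [1, 2]. In Bouchaud's original version all minima are connected, and an infinite system never comes back to a trap that it has left. Margiotta, Kühn and Sollich [3, 4] placed the traps on a sparse random network, where returns do occur. In [4] they studied three records of these returns: the local density of states (DOS), the return probability and the excursion time distribution. Using the cavity method and an analytical approximation, they found power law tails for the disorder averages and traced them to deep traps near the starting point. They concluded that local quantities reveal structure that global averages hide. This raises the question of how much structure the record of one node, in one landscape, contains.

There are reasons to expect very little. To first order around a flat landscape, the return probability depends only on the sum of the lifetimes in each neighbour shell. Every two further Taylor coefficients at $t=0$ bring in a whole new shell, and the shells grow exponentially. For simple random walk on a finite graph, Benjamini, Kozma, Lovász, Romik and Tardos [5] showed that the return times do not determine the spectrum in general; see also [6].

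Classical inverse theory points the same way. One spectral measure determines a Jacobi operator on a half-line, but on the full line one uses a matrix of measures [7]. The uniqueness theorems for finite metric trees use data at all leaves, or at all but one [8, 9]. Results for finite networks likewise use observations on a suitable set of nodes [10, 11]. We know of no theorem that recovers an independent disorder on an infinite branching graph from one scalar spectral measure.

Here we prove such a theorem for the Bethe lattice, the thermodynamic limit of the random regular graphs of [4]. It holds for $T>1/2$, which includes the glassy example $c=5$, $T=0.8$ treated there. As in scenery reconstruction [12], uniqueness holds among typical configurations. We do not treat $T\le1/2$ or networks with random degrees.

The mechanism is the following. A remote deep trap produces a faint, sharp line in the spectrum. Its weight is nearly quantised, because the distance to the trap is an integer. Near the frequency of a much closer deep trap, which we call the tag, the response of the network vanishes in turn at each vertex $v$ on the path to the tag. These zeros are antiresonances in the sense of Fano [13]. The weight of a faint line coming from behind $v$ measures the distance to the zero so accurately that shifts caused by shallow traps become visible. The main task is to show that other configurations rarely imitate this signal. Two of our tools are borrowed: fractional moments [14], and the Cauchy smoothing argument of Drogin and Smart [15], which we use in a one-sided form.

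Section 2 defines the model and states the results. Section 3 sets up the cavity equations, and section 4 analyses the lines of a single branch, using an estimate proved in appendix A. Section 5 treats the antiresonances and section 6 reconstructs the landscape. We discuss what remains open in section 7.

## 2 Bouchaud trap model on the Bethe lattice

Let $\mathbb T$ be the regular tree of degree $c=K+1\ge3$ with root $o$, and let $|x|$ be the distance from $o$ to $x$. The depths $E_x$ are independent exponential variables of mean one. The lifetimes $\tau_x=e^{E_x/T}$ then have density
$$T\tau^{-T-1},\qquad \tau\ge1 .$$
We call $\tau=(\tau_x)$ the landscape and write $\mathbb P,\mathbb E$ for its law. The system jumps from $x$ to each neighbour at rate $1/(c\tau_x)$.

For a fixed landscape, the return probability and the local DOS at $o$ are related by
$$P(t)=\int e^{\lambda t}\,\rho_o(d\lambda),\qquad \lambda\le0 .$$
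The excursion time density $F(t)$ is the density of the hitting time of $o$ from a uniformly chosen neighbour. Its total mass is $1/K$. None of these quantities is averaged over the disorder. A *symmetry* is an automorphism of $\mathbb T$ that fixes $o$.

**Theorem 1.** *Let $c\ge3$ and $T>1/2$. There is a Borel set $\Omega_0$ of landscapes with $\mathbb P(\Omega_0)=1$ and the following property. Let $\tau,\tilde\tau\in\Omega_0$, and suppose that one of these two conditions holds:*

*(a) $F(t)-\tilde F(t)=O(e^{-at})$ as $t\to\infty$, for some $a>0$;*

*(b) $\tau_o=\tilde\tau_o$, and $\rho_o$ and $\tilde\rho_o$ agree on some neighbourhood of $\lambda=0$.*

*Then there is a symmetry $\chi$ with $\tilde\tau_{\chi(x)}=\tau_x$ for all $x\ne o$.*

Since $P$ is analytic and $P'(0)=-1/\tau_o$, it follows that $P$ on any time interval determines the whole landscape in $\Omega_0$, up to symmetry. Condition (b) is much weaker than equality of $P$, because it leaves all but the slowest modes unspecified.

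**Corollary 2.** *Let $c\ge3$, $T>1/2$, $r\ge1$ and $a>0$. There are an integer $n$ and an estimator, depending only on these parameters, with the following property for all large $N$. Take a uniformly random $c$-regular graph on $N$ nodes, with depths as above, and fix a node $o$. Observe $n$ independent excursion times from $o$, each truncated at time $n$. With probability at least $1-a$, the ball of radius $r$ around $o$ is a tree, and the estimator gives all depths in it other than $E_o$ to within $a$, up to symmetry.*

We obtain no explicit bound on $n$.

## 3 Cavity equations

### 3.1 Branches

For $v\ne o$, the *branch* $v$ is the set $\mathbb T_v$ formed by $v$ and its descendants. Put $(Lf)_x=cf_x-\sum_{y\sim x}f_y$. The generator $-(c\tau)^{-1}L$ is bounded and self-adjoint for the norm $\|f\|_\tau^2=\sum\tau_x|f_x|^2$. For the unweighted norm $\|\cdot\|$ we have $L\ge c-2\sqrt K>0$.

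For $\operatorname{Im}z>0$ or $z<0$, let $\psi$ be the solution of $(L-z\tau)\psi=\mathbf 1_v$ on $\mathbb T_v$ that vanishes elsewhere and has $\|\psi\|_\tau<\infty$. Put $m_v=\psi_v$. Then $\psi_x$ is the product of the $m_u$ along the path from $v$ to $x$, and
$$m_v=\Big(c-z\tau_v-\sum_{w\text{ child of }v}m_w\Big)^{-1}.$$
The observed data are encoded in $S=\sum_{v\sim o}m_v$, through
$$\int_0^\infty e^{-st}F(t)\,dt=\frac{S(-cs)}c,\qquad \int\frac{\rho_o(d\lambda)}{-c\lambda-z}=\frac{\tau_o}{c-z\tau_o-S(z)} .\tag{1}$$
For $z=\omega+\mathrm i\eta$, the resolvent identity gives
$$m_v'=\sum_x\tau_x\psi_x^2,\qquad D_v:=\frac{\operatorname{Im}m_v}{\eta}=\|\psi\|_\tau^2 .$$
At $z=0$ the solution is $\psi^0_x=K^{-1-d(v,x)}$, so $m_v(0)=1/K$. Put $b_v=\|\psi^0\|_\tau^2$. Then
$$K^2b_v=\tau_v+\sum_{w\text{ child of }v}b_w .\tag{2}$$
Because $T>1/2$, we have $\mathbb E b_v^s<\infty$ for $0<s<T$. This follows from subadditivity for $1/2<s\le1$ and from Minkowski's inequality for $s>1$.

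The identity $m_v-1/K=z\sum\tau_x\psi_x\psi_x^0$, and its analogue for two frequencies, give
$$|m_v-1/K|\le|z|\sqrt{D_vb_v},\qquad |m_v(z)-m_v(z')|\le|z-z'|\sqrt{D_v(z)D_v(z')} .\tag{3}$$
Pair the equation for $\psi$ with $\psi$, and the equation $L(\psi-\psi^0)=z\tau\psi$ with $\psi-\psi^0$. The lower bound on $L$ gives
$$\|\psi\|^2\le C(1+|z|D_v),\qquad \|\psi-\psi^0\|^2\le C|z|(D_v+b_v).\tag{4}$$

Fix $0<\xi<\min(1,2T-1)$. Almost surely
$$\sum_x\tau_x^{1+\xi}K^{-2|x|}<\infty ,\tag{5}$$
as one sees by taking a moment of order slightly above $1/2$. With $f=\psi-\psi^0$, Hölder's inequality bounds $|\sum\tau_xf_x\psi^0_x|$ by $C_v\|f\|^\xi\|f\|_\tau^{1-\xi}$, where $C_v$ depends on the landscape. Hence
$$|m_v-1/K-zb_v|\le C_v|z|^{1+\xi/2}(D_v+b_v)^{1/2}.\tag{6}$$

On the whole tree we put $\psi_o=1$ and use the solutions on the $c$ branches at $o$. We write $D=\operatorname{Im}S/\eta$. The first bound in (4) remains valid with $D$ in place of $D_v$.

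### 3.2 Scales

Let $\epsilon\to0$ along the powers of $1/2$, and consider frequencies $\omega\in[\epsilon,2\epsilon]$. Put
$$p=\epsilon^T,\qquad \ell=\log(1/\epsilon),\qquad \delta=\epsilon^\gamma ,$$
where $\gamma\in(0,\xi)$ is a sufficiently small constant depending on $T$. Choose a multiple $n_*$ of $10$ such that
$$\Lambda:=K^{-n_*/2}\asymp\epsilon^{100(T+1)} .$$
From now on $z=\omega+\mathrm i\eta$ with $\eta=\epsilon\Lambda^3$, and $R=\lceil4\log_K(1/\eta)\rceil=O(\ell)$. We use four tolerances:
$$\theta_0=1/\ell,\qquad\theta_1=\delta^2,\qquad\kappa_0=\delta^3,\qquad\kappa_1=\epsilon\delta^{-1/2}.$$

Constants $C$ may depend on $c,T,\gamma$ and on the level $i$ fixed in section 5. Exponents written $C_0$ depend only on $T$. Both $X\lesssim Y$ and $X=\tilde O(Y)$ mean $|X|\le C\ell^CY$. The sign $\asymp$ allows constant factors only.

### 3.3 Paths

Consider a path $u_1,\dots,u_n$ leading away from $o$. Its *attachments* at $u_j$ are the lifetime $\tau_{u_j}$ and the branches $w$, where $w$ is a child of $u_j$ not on the path. If the path starts from $u_0=o$, the other branches at $o$ are also attachments, but $\tau_o$ is not. Distinct attachments are independent.

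The *value* of a lifetime is $z\tau_u$, with reference value $0$. The value of a branch is $m_w$, with reference value $1/K$. An attachment is

- *$\kappa$-quiet* if $\epsilon\tau_u\le\kappa$, respectively $\epsilon(D_w+b_w)\le\kappa$;
- *$\theta$-calm* if its value is within $\theta$ of the reference value;
- *$\theta$-hot* if the real part of its value exceeds the reference value by more than $\theta$.

By (3), $\kappa$-quiet implies $3\kappa$-calm. A calm attachment is not hot.

Let $a_j$ be $c$ minus the sum of the values at $u_j$. Define
$$g_0=0,\quad g_j=\frac1{a_j-g_{j-1}}\ \ (j<n),\quad \phi_j=g_1\cdots g_{j-1},\quad Q_n=a_n-g_{n-1},$$
with $\phi_0=\phi_1=1$. Gaussian elimination in the branch $u_1$ gives
$$\psi_{u_n}=\frac{\phi_n}{Q_n},\qquad m_{u_1}=\sum_{j<n}\phi_j^2g_j+\frac{\phi_n^2}{Q_n},\qquad \operatorname{Im}Q_n\le-\eta\tau_{u_n}.\tag{7}$$
Here $1/Q_n$ is the diagonal Green function of that branch at $u_n$. We write $Q_j$ for the same quantity on the path stopped at $u_j$.

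For a path from $o$, let $S^{(j)}$ be the sum of the values at $o$ plus $\sum_{1\le l<j}\phi_l^2g_l$. This is the value of $S$ with an absorbing vertex at $u_j$, and
$$S=S^{(j)}+\frac{\phi_j^2}{Q_j},\qquad \psi_{u_j}=\frac{S-S^{(j)}}{\phi_j}.\tag{8}$$
Each attachment at $u_j$ contributes one term to $S'$ and one to $D$:
$$\begin{array}{lll}\text{lifetime:}&\psi_{u_j}^2\tau_{u_j}\text{ to }S',&|\psi_{u_j}|^2\tau_{u_j}\text{ to }D,\\[2pt]\text{branch }w:&\psi_{u_j}^2m_w'\text{ to }S',&|\psi_{u_j}|^2D_w\text{ to }D.\end{array}\tag{9}$$
These terms sum to $S'$ and $D$. The same decomposition holds for $m'_{u_1}$ and $D_{u_1}$.

Put $q_\infty=K-1/K$ and $U_j=(K^j-K^{-j})/q_\infty$. At the reference values,
$$g_j=\frac{U_j}{U_{j+1}},\quad\phi_j=\frac1{U_j},\quad Q_j=q_j:=\frac{q_\infty}{1-K^{-2j}},\quad\frac{\phi_j^2}{Q_j}=\alpha_j^2:=\frac{q_\infty}{K^{2j}-1}.$$
Also $S=S_0:=c/K$ and $S^{(j)}=S_j^*:=S_0-\alpha_j^2$. For $n\le R$ and $\theta\le1/\ell$ we have two estimates.

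**(P1)** If no attachment at $u_1,\dots,u_{n-1}$ is $\theta$-hot, then $|g_j|\le(1+2\theta)/K$. Hence $|\phi_n|\le CK^{j-n}|\phi_j|$ for $j\le n$.

**(P2)** If all attachments before $u_n$ are $\theta$-calm, then $g_j$, $\sum_{l<j}\phi_l^2g_l$ and $S^{(j)}$ are within $C\theta$ of their reference values, and $\phi_j=U_j^{-1}(1+O(j\theta))$. If they are $\kappa$-quiet, then $\operatorname{Im}g_j$ and $\operatorname{Im}S^{(j)}$ are $O(\eta\kappa/\epsilon)$.

The first follows by induction from $\operatorname{Re}a_j\ge K+1/K-K\theta$. The second follows because the recursion for $g_j$ then contracts differences by a factor $(1+O(\theta))K^{-2}$.

## 4 Spectral lines

We first record that hot attachments are rare and have well spread values.

**Lemma 3.** *Let $\theta\in\{\theta_0,\theta_1\}$, and let $X$ be the value of an attachment. For $\operatorname{Im}\zeta\le0$ and $r>0$,*
$$\mathbb P(\theta\text{-hot})\le Cp\,\theta^{-T-2},\qquad\mathbb P(\theta\text{-hot},\ |X-\zeta|\le r)\le Cp\,\theta^{-T-3}\,r .$$

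The proof is in appendix A. To measure the weight of a line, define, for $\operatorname{Re}f<0$ and with the principal branch,
$$A(f)=\frac{\eta}{\sqrt\omega\,\operatorname{Re}(-f)^{-1/2}} .$$
If $f=\omega\alpha^2/(\omega_*-z)^2$ with $\alpha>0$ and $\omega_*$ real, then $A(f)=\alpha$. In general $A(f)\asymp\eta\sqrt{|f|/\epsilon}$, and $A(sf)=\sqrt s\,A(f)$ for $s>0$. A small relative change in $f$ produces a relative change in $A(f)$ of at most the same order.

Let $\kappa\in\{\kappa_0,\kappa_1\}$, and consider a branch $w$. Call a vertex $x$ *deep* if $\epsilon\tau_x\ge\ell^{-4}$. Call it *$\kappa$-clean of index $n$* if the path $w=u_1,\dots,u_n=x$ has $n\le R$ and all its attachments other than $\tau_x$ are $\kappa$-quiet. The branch *rings* if
$$D_w\ge\ell^{-3}/\epsilon,\qquad \operatorname{Re}m_w'\le-D_w/3 .$$
It is a *$\kappa$-line of index $n$* if it rings and contains a deep $\kappa$-clean vertex of index $n$.

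**Lemma 4.** *Suppose that $D_w\ge\ell^{-3}/\epsilon$ and that $x$ is deep and $\kappa$-clean of index $n$. With $d=Q_n/\tau_x$,*
$$m_w'=\frac{1+\tilde O(\kappa)}{U_n^2\tau_xd^2},\qquad D_w=\tau_x|\psi_x|^2(1+\tilde O(\kappa)),\qquad\operatorname{Im}d=-\eta(1+\tilde O(\kappa)).\tag{10}$$
*If the branch also rings, then*
$$A(m_w')=\alpha_n(1+\tilde O(\kappa)),\qquad|m_w-1/K|\lesssim\kappa+\eta D_w .\tag{11}$$

*Proof.* By (4) and (9), the attachments other than $\tau_x$ contribute at most $CR(\kappa/\epsilon)(1+\epsilon D_w)\lesssim\kappa D_w$ to $m'_w$ and to $D_w$. Now (7) and (P2) give (10).

If the branch rings, then $\operatorname{Re}d^2<0$, so $|d|\le2\eta$. Since $Q_n=q_n+O(\kappa)-z\tau_x$, this forces $\omega\tau_x=q_n+O(\kappa)$. Thus $m_w'=\omega\alpha_n^2d^{-2}(1+\tilde O(\kappa))$, which gives the first part of (11). For the second, (7) gives $m_w=1/K-\alpha_n^2+\phi_n^2/Q_n+O(\kappa)$, and both $\alpha_n^2$ and $|\phi_n^2/Q_n|$ are $O(\eta D_w)$. ∎

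The next lemma shows that almost every ringing branch is a line. Let $e(\kappa)$ be the larger of the probabilities that a lifetime, or a branch, is not $\kappa$-quiet. Note that $e(\kappa)\ge p$.

**Lemma 5.** *We have $e(\kappa_0)\le\delta^{-C_0}p$ and $e(\kappa_1)\lesssim\delta^{1/4}$. For $t\ge\ell^{-3}/\epsilon$,*
$$\mathbb P(D_w\ge t)\lesssim\frac p{\sqrt{\epsilon t}},\qquad\mathbb P(D_w\ge t,\ w\text{ rings but is not a }\kappa\text{-line})\lesssim\frac{e(\kappa)\,p}{\sqrt{\epsilon t}} .\tag{12}$$

*Proof.* Let $D_w^\flat=\sum_{x\text{ deep}}\tau_x|\psi_x|^2$. The other vertices contribute at most $\ell^{-4}\epsilon^{-1}\|\psi\|^2$ to $D_w$. They also contribute at most $2b_w+2\ell^{-4}\epsilon^{-1}\|\psi-\psi^0\|^2$. So (4) gives
$$D_w\le2D_w^\flat+C\ell^{-4}/\epsilon,\qquad D_w\le2D_w^\flat+5b_w .\tag{13}$$

Let $\mathcal U$ be the set of endpoints $x=u_n$ of paths from $u_1=w$ with $n\le R$ and no $\theta_0$-hot attachment before $x$. On $\mathcal U$, (P1) gives $|\phi_n|\le CK^{-n}$. The descendants of a vertex of $\mathcal U$ with $n=R$ contribute at most
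$$|\phi_R|^2\,\frac{|\operatorname{Im}Q_R|}{\eta|Q_R|^2}\le\frac{|\phi_R|^2}{\eta^2}$$
to $D_w$. The sum over such vertices is at most $C\eta^2$. Therefore $D_w^\flat\le Y_1+Y_2+C\eta^2$, where
$$Y_1=\sum_{x\in\mathcal U\text{ deep}}\frac{\tau_x|\phi_n|^2}{|Q_n|^2},\qquad Y_2=\sum_{x\in\mathcal U,\ n<R}\ \sum_{x'}\frac{|\phi_n|^2D_{x'}^\flat}{|Q_n|^2}.$$
In $Y_2$, $x'$ runs over the children of $x$ such that some attachment at $x$ other than $x'$ is $\theta_0$-hot.

We bound the square root of each sum by the sum of the square roots. In $Y_1$, integrate over $\tau_x$ with everything else fixed. Writing $Q_n=q-z\tau_x$, we get
$$\mathbb E_{\tau_x}\Big[\frac{\sqrt{\tau_x}}{|Q_n|};\ x\text{ deep}\Big]\le\frac{Cp}{\sqrt\epsilon}\int_{\ell^{-4}}^\infty\frac{y^{-T-1/2}\,dy}{|\operatorname{Re}q-y|+\eta}\lesssim\frac p{\sqrt\epsilon}.\tag{14}$$
In $Y_2$, integrate over the hot attachment. Since $|Q_n|\ge\eta$, Lemma 3 bounds the resulting average of $|Q_n|^{-1}$ by $\tilde O(p)$. There are $K^{n-1}$ vertices of each index $n$, so
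$$\mathbb E\sqrt{Y_1}\lesssim p/\sqrt\epsilon,\qquad\mathbb E\sqrt{Y_2}\lesssim p\,\mathbb E\sqrt{D_w^\flat}.$$
As $D_w^\flat\le\eta^{-2}$, the second term can be absorbed. Hence $\mathbb E\sqrt{D_w^\flat}\lesssim p/\sqrt\epsilon$ and $\mathbb E\sqrt{Y_2}\lesssim p^2/\sqrt\epsilon$. Markov's inequality and (13) now give the first bound in (12). They also give, for $0<s<T$,
$$e(\kappa)\le C_s(\epsilon/\kappa)^s+\tilde O(p\kappa^{-1/2}).$$
Take $s=T-\gamma$ for $\kappa_0$ and $s=1/2$ for $\kappa_1$.

Finally, being $\kappa$-clean does not depend on $\tau_x$, and it fails with probability $\tilde O(e(\kappa))$. By (14), the part $Y_1'$ of $Y_1$ coming from vertices that are not clean has $\mathbb E\sqrt{Y_1'}\lesssim e(\kappa)p/\sqrt\epsilon$. If $w$ rings but is not a $\kappa$-line, then $Y_1=Y_1'$. This gives the second bound in (12). ∎

## 5 Antiresonances

### 5.1 The detector

Fix a level $i\ge1$. When $S$ is close to $S_i^*$, equation (8) shows that $\psi_{u_i}$ is close to zero on any calm path. The other amplitudes on the path are close to
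$$\psi_j^*=U_j(S_i^*-S_j^*)=U_{i-j}/U_i ,\qquad \psi_0^*=1 .$$
Let $\delta_i$ be the smallest number $\ge\delta$ of the form $K^{-l}/(K^i-K^{-i})$ with $l\in\mathbb Z$. This choice ensures that
$$|\psi_j^*|/\delta_i\in\bigcup_{l\in\mathbb Z}K^l\,[\tfrac34,1]\qquad(j\ne i),\tag{15}$$
a set that does not meet $(1,\frac32)$. Define
$$\Delta=U_i(S-S_i^*),\qquad\hat\sigma_i(\omega)=\frac1\omega\Big(\operatorname{Re}S-S_i^*-\frac{A(S')}{U_i\alpha_{n_*}}\Big).$$
The *detection set* $\mathcal D_i$ consists of the $\omega\in[\epsilon,2\epsilon]$ with
$$|\Delta/\delta_i-\tfrac54|\le\tfrac1{10},\qquad-\operatorname{Re}S'\ge(1-\ell^{-2})D,\qquad|\hat\sigma_i|\le\ell .\tag{16}$$
Both $\mathcal D_i$ and $\hat\sigma_i$ depend only on the observed function $S$.

We will see that $\hat\sigma_i$ reads off the following quantities. Let $B=\sum_{v\sim o}b_v$. For a path $o,u_1,\dots,u_i=v$, put
$$\sigma_v=B-b_{u_1}+\sum_{j=1}^{i-1}(\psi_j^*)^2\,(K^2b_{u_j}-b_{u_{j+1}}).\tag{17}$$
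At the reference values, the derivative of $S^{(i)}$ with respect to a value at $u_j$ is $(\psi_j^*)^2$. So by (2), $\sigma_v$ is the slope of $S^{(i)}$ at $z=0$.

If $v'\ne v$ is on the same level, then $\tau_{v'}$ has a positive coefficient in $\sigma_v$ and does not enter $\sigma_{v'}$. Hence the $\sigma_v$ on each level are almost surely distinct.

Choose integers $k,r_-,r_+$ with
$$K^k\asymp\epsilon^{-1/10},\qquad K^{r_-}\asymp\frac1{p\ell^2},\qquad K^{r_+}\asymp\frac1{p\delta},$$
and put $\Theta=\delta p^3\Lambda$. We call $\omega$ *faithful at level $i$, with target $v$ and tag $y$*, if there are a path $o=u_0,\dots,u_n=y$, with $u_i=v$ and $i<n\le r_+$, and a branch $w$ attached at $v$, such that

- **(F1)** $|\Delta/\delta_i-\frac54|\le\frac15$ and $|\omega\tau_y-q_\infty|\le\delta^{11/4}$;
- **(F2)** $w$ is a $\kappa_1$-line of index $n_*$;
- **(F3)** all attachments other than $w$ and $\tau_y$ are $\kappa_0$-quiet, and those at $u_0,\dots,u_{i-1}$ are $\kappa_1$-quiet.

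**Lemma 6.** *Fix a landscape satisfying (5). At a faithful frequency,*
$$S'=|\psi_v|^2m_w'\,(1+O(\kappa_1)),\qquad D=|\psi_v|^2D_w\,(1+O(\Lambda))\asymp\frac{\delta^2}{\epsilon\Lambda^2}.\tag{18}$$
*Moreover $\hat\sigma_i=\sigma_v+o(1)$ as $\epsilon\to0$, uniformly over faithful frequencies.*

*Proof.* By Lemma 4, $D_w\asymp1/(\epsilon\Lambda^2)$ and $w$ is $\tilde O(\kappa_1)$-calm. Then (8), (P2) and (F1) give $|\psi_v|\asymp\delta$ and $|\psi_{u_j}|\le CK^j$. The attachments other than $w$ therefore contribute at most $CRK^{2r_+}/\epsilon\le\Lambda|\psi_v|^2D_w$ to $S'$ and to $D$. In particular $\operatorname{Im}S\asymp\delta^2\Lambda$. Using (8) and (P2) again,
$$\psi_v=U_i\operatorname{Re}(S-S^{(i)})\,(1+O(\kappa_1)).$$
This proves (18). Together with (11) it gives
$$A(S')=U_i\alpha_{n_*}\operatorname{Re}(S-S^{(i)})\,(1+\tilde O(\kappa_1)).$$
Hence $\omega\hat\sigma_i=\operatorname{Re}S^{(i)}-S_i^*+\tilde O(\delta\kappa_1)$, and $\delta\kappa_1=\epsilon\delta^{1/2}$.

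By (6) and (F3), each of the finitely many branches $w'$ entering $S^{(i)}$ has $m_{w'}=1/K+zb_{w'}+o(\epsilon)$. Taylor expansion gives $S^{(i)}=S_i^*+z\sigma_v+o(\epsilon)$. ∎

### 5.2 False readings are rare

**Proposition 7.** *Almost surely, for each $i$ and all sufficiently small $\epsilon$:*

*(a) the frequencies in $\mathcal D_i$ that are not faithful at level $i$ have Lebesgue measure at most $\delta^{1/8}\epsilon\Theta$;*

*(b) distinct vertices with $|y|,|y'|\le r_+$ and $\epsilon\tau_y,\epsilon\tau_{y'}\in[\frac12,K]$ satisfy $\epsilon|\tau_y-\tau_{y'}|>\delta^{5/2}$.*

*Proof.* Part (b) fails with probability at most $CK^{2r_+}p^2\delta^{5/2}\le C\delta^{1/2}$, which is summable over the scales.

Let $\mathcal G$ be the event that
$$\epsilon\tau_x<\tfrac12\ \text{ for }|x|\le r_-,\qquad b_x\le\epsilon^{-1/2}\ \text{ for }1\le|x|\le k.$$
It fails with probability at most $C\ell^{-2}+CK^k\epsilon^{1/4}$, which is also summable. By Fubini's theorem, Markov's inequality and the Borel–Cantelli lemma, it suffices to prove, uniformly in $\omega$, that
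$$\mathbb P(\mathcal G,\ \omega\in\mathcal D_i,\ \omega\text{ not faithful})\lesssim\delta^{1/4}\Theta.\tag{19}$$

Call a probability *negligible* if it is $\tilde O(\delta^{-C_0}\epsilon^{1/20}p^3\Lambda)$. For small $\gamma$ such a probability is at most $\delta\Theta$. In this proof, quiet and line refer to $\kappa_0$, and calm and hot refer to $\theta_1$, unless stated otherwise.

We use a relaxed version $\mathcal E$ of (16), which contains it:
$$|\Delta/\delta_i-\tfrac54|\le\tfrac15,\qquad\Big|\frac{A(S')}{\alpha_{n_*}\delta_i}-\tfrac54\Big|\le\tfrac15,\qquad-\operatorname{Re}S'\ge(1-2\ell^{-2})D .$$
On $\mathcal E$ we have $D\asymp\delta^2/(\epsilon\Lambda^2)$ and $\operatorname{Im}S\asymp\delta^2\Lambda$.

*Step 1: carriers.* Call a path $o=u_0,\dots,u_n$ with $n\le R$ *admissible* if its attachments at $u_j$ are calm for $j<\min(n,k)$ and not hot for $k\le j<n$. By (P1) and (P2), $S^{(j)}=S_j^*+O(\theta_1)$ for $j\le k$, and $|S^{(j)}-S^{(k)}|\le CK^{-2k}$ for $j\ge k$. On $\mathcal E$, equation (8) therefore gives, for the indices on the path,
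$$|\psi_{u_i}|\asymp\delta,\qquad|S-S^{(j)}|\asymp1,\quad|\psi_{u_j}|\asymp|\phi_j|^{-1}\ge C^{-1}K^j\quad(j\ne0,i).\tag{20}$$
Also
$$0\le\operatorname{Im}(\bar\psi_{u_{j-1}}\psi_{u_j})=|\psi_{u_{j-1}}|^2\operatorname{Im}m_{u_j}\le\operatorname{Im}S .$$
So the phase of $\psi$ changes by $O(\Lambda)$ modulo $\pi$ at each step, and every $\psi_{u_j}^2$ has argument $O(R\Lambda)$.

The *share* of an attachment is its term of $D$ in (9), divided by $D$. Every attachment makes a nonnegative contribution to $D+\operatorname{Re}S'$, and this sum is at most $2\ell^{-2}D$. It follows that the lifetimes have total share at most $2\ell^{-2}$. It also follows that a branch with share at least $\ell^{-3/2}$ has $\operatorname{Re}m_w'\le-D_w/3$. Call such a branch a *carrier*. One exists, because there are only $O(\ell)$ attachments.

By (4), $|\psi_{u_j}|^2\le C\epsilon D$. So a carrier has $D_w\ge\ell^{-3}/\epsilon$, and it rings. By (20) it has $\eta D_w\le C\Lambda$. Hence, by (11), a carrier that is a line is calm.

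Suppose that $|\psi_{u_j}|\le M$, where $M$ does not depend on the branch $w$ attached at $u_j$. If $w$ is a carrier, then it rings and $D_w\ge C^{-1}\ell^{-3/2}\delta^2/(\epsilon\Lambda^2M^2)$. This last event involves only $w$ and $M$. By Lemma 5 its probability is
$$\tilde O(p\Lambda M/\delta),\quad\text{with a further factor }e(\kappa)\text{ if }w\text{ is not a }\kappa\text{-line}.\tag{21}$$

*Step 2: reaching level $k$.* Work on $\mathcal E\cap\mathcal G$, where by (2) the lifetimes up to level $k$ are calm. Start at $o$. As long as the current vertex has exactly one child that is not calm, move to it, and stop at level $k$. We cannot meet a vertex with only calm children, since then $S=S_0+O(\theta_1)$.

Suppose that we meet a vertex at a level below $k$ with two children $w_1,w_2$ that are not calm. By (3) and $\mathcal G$, each has $\epsilon D_{w_l}\ge\theta_1^2\epsilon^{-1/2}/9$. By Lemma 5 this has probability $\tilde O(p\epsilon^{1/4}/\theta_1)$.

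The path to this vertex is admissible and has a carrier, to which (21) applies with $M=CK^k$. Either the carrier is a third branch, or it is one of $w_1,w_2$ and is not a line. In both cases independence gives the bound $\delta^{-C_0}p^3\Lambda K^k\epsilon^{1/4}$. There are $O(K^k)$ paths, so the total is negligible.

We may therefore assume that an admissible path reaches a vertex $x=u_k$.

*Step 3: reaching the tag.* This step and the next use only $\mathcal E$ and admissibility. At the end of an admissible path with $n\ge k$, equations (8) and (20) give
$$\eta\le|Q_n|\le C|\phi_n|^2\le CK^{-2n}.\tag{22}$$
So $n<R$. Moreover some attachment at $u_n$ is hot, since otherwise $\operatorname{Re}Q_n\ge1$. If exactly one is hot and it is a branch, extend the path into that branch. The process stops at a vertex $y=u_n$ where either $\tau_y$ is hot or at least two branches are hot.

Choose a carrier $w$, attached at $u_j$. There is a hot attachment $\iota\ne w$ at $y$. Fix the path, $w$ and $\iota$, and integrate in the following order.

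- Over $\iota$. By (22), Lemma 3 and (P1), this gives $\delta^{-C_0}p\,|\phi_j|^2K^{2(j-n)}$.
- Over $w$. Here (21) applies with $M=C/|\phi_j|$, because $\phi_j$ does not depend on $w$.

Since $|\phi_j|\le CK^{-j}$, the sum over the $O(K^n)$ paths is at most $\delta^{-C_0}p^2\Lambda K^{j-n}$.

Call the configuration *simple* if $w$ is a line and all attachments other than $w$ and $\iota$ are quiet. In that case $\iota$ is the only hot attachment at $y$, so $\iota=\tau_y$. A configuration that is not simple costs a further factor $\tilde O(e(\kappa_0))$. Thus, for given $n$ and $j$,
$$\mathbb P(\mathcal E,\text{ a non-simple configuration with these }n,j)\le\delta^{-C_0}p^3\Lambda K^{j-n}.\tag{23}$$

*Step 4: simple configurations have $j=i$.* In a simple configuration the quiet attachments have total share $\tilde O(\kappa_0)$, by (4), and $\tau_y$ has share at most $2\ell^{-2}$. So $w$ has share $1-o(1)$. If its index is $n'$, then
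$$A(S')=|\psi_{u_j}|\,\alpha_{n'}(1+o(1)).$$
By (20) and $\mathcal E$ we have $\alpha_{n'}\le C\alpha_{n_*}$. Hence $\alpha_{n'}/\alpha_{n_*}=K^{n_*-n'}(1+o(1))$.

All attachments before $y$ are calm. If $j\ne i$, then $\psi_{u_j}=\psi_j^*(1+o(1))$, and (15) contradicts the second condition in $\mathcal E$. So $j=i$. Then $\psi_{u_i}=\Delta(1+o(1))$, and the first two conditions in $\mathcal E$ force $n'=n_*$.

*Step 5: no carrier at $u_i$.* For $|x|=k$, let $\mathcal F_x$ be the event that $\omega\in\mathcal D_i$, the path to $x$ is admissible, and no branch at $u_i$ is a carrier. Let $\mathcal E_x$ be the event that $\mathcal E$ holds, this path is admissible, and every branch at $u_i$ has share at most $1/2$.

By Step 4, no configuration arising on $\mathcal E_x$ is simple. Summing the bounds that led to (23) gives
$$\sum_x\mathbb P(\mathcal E_x)\le\delta^{-C_0}p^3\Lambda .$$
We gain the missing power of $\epsilon$ by varying $\tau_x$ with everything else fixed. This does not affect admissibility.

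Suppose that two values $\tau_x,\tilde\tau_x$ both give $\mathcal F_x$, and put $h=|\tilde S-S|$. Then $h=O(\delta)$, and by (8) and (20),
$$h=|z|\,|\tilde\tau_x-\tau_x|\,|\psi_x\tilde\psi_x|\asymp\epsilon K^{2k}|\tilde\tau_x-\tau_x| .$$
By (8), the relative change of $\psi_{u_j}$ is $O(h)$ for $j\ne i$ and $O(h/\delta)$ for $j=i$. The attachments at $u_i$ have total share $O(\ell^{-3/2})$. Using (9) for the path ending at $x$,
$$|\tilde S'-S'|\le CDh\,(1+\ell^{-3/2}/\delta)+Ch/\epsilon .$$
Consequently $A(S')/\alpha_{n_*}$, which is of order $\delta$, changes by $o(h)$. But $|\hat\sigma_i|\le\ell$ for both values, and both imaginary parts of $S$ are $O(\Lambda)$. Hence $h\le C\epsilon\ell$. So the values of $\tau_x$ that give $\mathcal F_x$ lie in an interval of length $C\ell K^{-2k}$.

Conversely, start from one such value and increase it by at most $1$. Since $|Q_k|\asymp K^{-2k}$, this changes $S$ by $O(\epsilon K^{2k})=O(\epsilon^{4/5})$. By the same calculation, $S'$, $D$ and the shares at $u_i$ change by a relative amount $O(\epsilon^{4/5}/\delta)$. So $\mathcal E_x$ holds on an interval of length $1$.

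The density of $\tau_x$ varies by a bounded factor on intervals of bounded length. Therefore $\mathbb P(\mathcal F_x)\le C\ell K^{-2k}\,\mathbb P(\mathcal E_x)$, and $\sum_x\mathbb P(\mathcal F_x)$ is negligible.

*Step 6: a carrier at $u_i$.* Choose this carrier as $w$ in Step 3. By (23) with $j=i$ and $n\ge k$, the non-simple configurations are negligible.

In a simple configuration, (22) and (P2) give $\omega\tau_y=q_\infty+\tilde O(\kappa_0)$. So (F1) holds, and $n>r_-$ on $\mathcal G$. Given all other variables, (8) and $\mathcal E$ confine $Q_n$ to a disc of radius $C\delta K^{-2n}$. Integration over $\tau_y$ therefore gives $Cp\delta K^{-2n}$. Integration over $w$, using (21) with $M=C\delta$, gives $\tilde O(p\Lambda)$. Summing over the paths, the total is
$$\tilde O\Big(\delta p^2\Lambda\sum_{n>r_-}K^{-n}\Big)=\tilde O(\Theta).$$

The terms with $n>r_+$ are smaller by a factor $\tilde O(\delta)$. We gain a factor $e(\kappa_1)\lesssim\delta^{1/4}$ if $w$ is not a $\kappa_1$-line, or if an attachment before $u_i$ is not $\kappa_1$-quiet. In all remaining cases $\omega$ is faithful, since the index is $n_*$ by Step 4. This proves (19). ∎

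### 5.3 True readings are common

**Proposition 8.** *Let $o,v_1,\dots,v_i$ be a path. With probability tending to one as $\epsilon\to0$, there are a vertex $y$ and sets $\mathcal W_1,\dots,\mathcal W_i\subset[\epsilon,2\epsilon]$, each of measure at least $\delta^{1/16}\epsilon\Theta$, with the following property. Every $\omega\in\mathcal W_j$ is faithful at level $j$, with target $v_j$ and tag $y$, and satisfies, with $\Delta$ taken at level $j$,*
$$|\Delta/\delta_j-\tfrac54|\le\tfrac1{20},\qquad-\operatorname{Re}S'\ge(1-\ell^{-3})D.\tag{24}$$

*Proof.* Choose $r$ with $K^r\asymp\ell/p$, so that $r\le r_+$. Call a descendant $y$ of $v_i$ at level $r$ a *candidate* if $q_\infty/\tau_y\in[1.2\epsilon,1.8\epsilon]$. The number of candidates is binomial with mean of order $\ell$, so one exists with probability tending to one. It suffices to fix $y$ and $j$, condition on $y$ being a candidate, and construct $\mathcal W_j$ with failure probability $o(1/\ell)$.

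Consider the path $u_0,\dots,u_r$ from $o$ to $y$, and fix a branch $w$ attached at $v_j=u_j$.

*The window.* Let $\mathcal C$ be the set of frequencies at which all attachments other than $w$ and $\tau_y$ are $\kappa_1$-quiet. It is independent of $w$ and $\tau_y$. By Lemma 5, its complement in $[\epsilon,2\epsilon]$ has mean measure $\tilde O(\epsilon\delta^{1/4})$.

Let $Q$ and $\phi$ be the end quantities of the subpath from $u_{j+1}$ to $y$, and write $\operatorname{Re}Q=q(\omega)-\omega\tau_y$. On $\mathcal C$, (P2) gives $q=q_\infty+O(\kappa_1+K^{-2r})$. By (3) and the contraction of the recursion for $g$, the function $q$ is Lipschitz on $\mathcal C$ with constant $C\kappa_1/\epsilon$. Extend it to $[\epsilon,2\epsilon]$ with the same two bounds, independently of $w$ and $\tau_y$. Put
$$I=-\frac{U_j\delta_j}{U_{r-j}^2}\,[1.22,1.28],\qquad\bar W=\{\omega:\ q(\omega)-\omega\tau_y\in I\},\qquad W=\bar W\cap\mathcal C .$$
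Since $\tau_y\asymp1/\epsilon$, the set $\bar W$ is an interval of length $\asymp\epsilon|I|$.

Given everything except $\tau_y$, a fixed $\omega$ lies in $\bar W$ with probability at most $C|I|$. Hence $\mathbb E|\bar W\setminus\mathcal C|\lesssim\epsilon|I|\delta^{1/4}$. Except with probability $\tilde O(\delta^{1/4})$, we therefore have
$$|W|\asymp\epsilon|I|\asymp\epsilon\delta p^2\ell^{-2}.\tag{25}$$

Suppose that $\omega\in W$ and that $w$ is $\theta_1$-calm. Then $\operatorname{Im}Q=O(\Lambda^3)$, and (7) gives
$$m_{u_{j+1}}=-\frac{1+o(1)}{U_j\delta_js}\qquad\text{for some }s\in[1.22,1.28].$$
Now $Q_j=O(1)-m_{u_{j+1}}$, so (8) gives $\Delta=\delta_js(1+o(1))$. Thus (F1), (F3) and the first part of (24) hold.

*The lines.* The set $W$ is independent of the branch $w$. Condition on it, assuming (25). Put $n_0=n_*/10$, and let $u$ run over the $K^{n_0}$ descendants of $w$ at distance $n_0$.

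Let $\mathcal P_u$ be the set of frequencies at which the branch $u$ has a $\kappa_1$-clean vertex $x$ of index $n_*-n_0$ with
$$|\operatorname{Re}Q_x|\le\ell^{-2}\eta\tau_x .$$
Here $Q_x$ is the end quantity of the path from $u$ to $x$. Such a vertex has $\tau_x\asymp1/\epsilon$ and $|Q_x|\le2\eta\tau_x$, so Lemma 4 applies. There is at most one such vertex, since by (10) it accounts for almost all of $D_u$.

Integration over $\tau_x$ shows that each $x$ qualifies with probability $\asymp\ell^{-2}p\Lambda^3$. So the variables $L_u=|W\cap\mathcal P_u|$ are independent and identically distributed, with mean
$$\mu\asymp|W|\,\ell^{-2}p\Lambda K^{-n_0}.$$

The function $\tau_x/Q_x$ is the Stieltjes transform of a probability measure, so $\int|\tau_x/Q_x|^2d\omega\le\pi/\eta$. Each $x$ therefore qualifies on a set of measure at most $4\pi\eta$. The number of vertices of this index with $\tau_x\asymp1/\epsilon$ is binomial, with mean $\asymp pK^{n_*-n_0}\ge1$. It follows that
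$$\mathbb EL_u^2\le C(\eta pK^{n_*-n_0})^2\lesssim\mu^2\delta^{-2}p^{-4}.$$
Since $K^{n_0}=\Lambda^{-1/5}$, Chebyshev's inequality gives $\sum_uL_u\ge K^{n_0}\mu/2$, except with probability $O(\epsilon)$.

From $W\cap\mathcal P_u$, discard the frequencies at which an attachment before $u$, on the path from $w$ to $u$, is not $\kappa_1$-quiet. These attachments are independent of the branch $u$, so the mean loss is a fraction $\tilde O(\delta^{1/4})$.

At each remaining frequency, $x$ is $\kappa_1$-clean of index $n_*$ in the branch $w$. Starting the path at $w$ instead of $u$ changes $Q_x$ by $O(K^{-2(n_*-n_0)})$, which is $o(\ell^{-2}\eta\tau_x)$. By Lemma 4, $w$ is a $\kappa_1$-line of index $n_*$, it is $\theta_1$-calm, and $\arg(-m_w')=O(\ell^{-2})$. Again $x$ is unique, so the remaining sets are disjoint for different $u$.

Let $\mathcal W_j$ be their union. Except with probability $\tilde O(\delta^{1/4})$, its measure is at least
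$$K^{n_0}\mu/4\asymp\ell^{-4}\epsilon\Theta .$$
Its frequencies are faithful, and the second part of (24) follows from (10) and (18). ∎

## 6 Reconstruction

Let $\Omega_0$ be a Borel set of probability one on which

- the sum (5) is finite;
- the $\sigma_v$ on each level are distinct;
- the conclusion of Proposition 7 holds;
- for every path, the conclusion of Proposition 8 holds at infinitely many scales.

*Proof of Theorem 1.* By (1), each hypothesis relates $S$ and $\tilde S$ through a function $H$ that is analytic near $z=0$ and real on the real axis. In case (a),
$$\tilde S=S+H(z).$$
In case (b),
$$\frac1{c-z\tau_o-\tilde S}=\frac1{c-z\tau_o-S}+H(z).$$
Since $S(0)=\tilde S(0)=S_0$, we have $H(0)=0$. In both cases, for small $z$ and bounded $S$, we can write $\tilde S=S+z\,\Phi(z,S)$, where $\Phi$ is analytic and real for real arguments. Put $\nu(S)=\Phi(0,S)$. Then
$$\nu(S)=H'(0)\ \text{ in case (a)},\qquad\nu(S)=H'(0)(c-S)^2\ \text{ in case (b)}.$$

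Fix a path $o,v_1,\dots,v_i$, and take a small scale at which Proposition 8 holds for $\tau$. On $\mathcal W_j$ we have $|S'|\asymp D\gg1/\epsilon$, so
$$\tilde S=S+z\nu(S_j^*)+o(\epsilon),\qquad\tilde S'=S'(1+O(\epsilon)),\qquad\tilde D=D(1+O(\epsilon)).$$
In particular $A(S')/\alpha_{n_*}$ changes by only $O(\epsilon\delta)$. By Lemma 6, the reading computed from $\tilde S$ on $\mathcal W_j$ is
$$\sigma_{v_j}+\nu(S_j^*)+o(1).$$
With (24), this shows that $\mathcal W_j$ lies in the level $j$ detection set of $\tilde\tau$.

The measure of $\mathcal W_j$ exceeds the bound in Proposition 7(a). So some $\omega_j\in\mathcal W_j$ is also faithful for $\tilde\tau$, with a target $\tilde v_j$ and a tag $\tilde y_j$.

Condition (F1) for the two landscapes gives $\epsilon|\tilde\tau_{\tilde y_j}-\tau_y|\le2\delta^{11/4}$ for every $j$. By Proposition 7(b), all the $\tilde y_j$ coincide. Hence $o,\tilde v_1,\dots,\tilde v_i$ is a path. There are only finitely many such paths, so one of them occurs at infinitely many scales. Lemma 6, applied to $\tilde\tau$, then gives
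$$\tilde\sigma_{\tilde v_j}=\sigma_{v_j}+\nu(S_j^*),\qquad j=1,\dots,i.\tag{26}$$

The values of $\sigma$ are distinct on each level, and so are those of $\tilde\sigma$. Therefore (26) defines a bijection $\chi:v\mapsto\tilde v$ on each level. It sends paths to paths, so it is a symmetry.

It remains to remove the shift. By (17), $\sum_{v\sim o}\sigma_v=KB$. Also $B$ is the left derivative of $S$ at $0$, so $\tilde B=B+\nu(S_0)$. Summing (26) over the first level, where $S_1^*=1$, gives
$$K\nu(S_0)=c\,\nu(1).$$
In case (a) this reads $KH'(0)=cH'(0)$. In case (b) it reduces to $c(K-1)^2H'(0)=K^3H'(0)$, and $c(K-1)^2<K^3$. Either way $H'(0)=0$.

Thus $\tilde B=B$ and $\tilde\sigma_{\chi(v)}=\sigma_v$ for all $v\ne o$. In (17), the coefficient of $b_v$ is $-(\psi_{i-1}^*)^2\ne0$, and the other terms involve only $B$ and the ancestors of $v$. By induction on the level, $\tilde b_{\chi(v)}=b_v$. Equation (2) now gives $\tilde\tau_{\chi(v)}=\tau_v$. ∎

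*Proof of Corollary 2.* First work on $\mathbb T$. Let $Z$ be the list of depths in the ball of radius $r$, without $E_o$ and modulo symmetry. It takes values in a Polish space. By Theorem 1, $Z$ is constant on the fibres of the Borel map $\tau\mapsto F$ on $\Omega_0$. By Lusin's separation theorem [16], it is therefore a Borel function of $F$.

An infinite sequence of independent excursion times determines $F$ almost surely. The $\sigma$-fields generated by the first $n$ of them, truncated at time $n$, increase to the $\sigma$-field of the whole sequence. So for some $n$, a function of these finite data is within $a$ of $Z$ with probability at least $1-a/2$.

The total jump rate from any node is at most $1$. Hence, with probability arbitrarily close to one, the $n$ truncated excursions stay in a ball whose radius does not depend on $N$. In the random regular graph, that ball is a tree with probability tending to one. The joint law of the data and $Z$ thus converges in total variation to its law on $\mathbb T$. ∎

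## 7 Conclusion

After averaging over the disorder, the long time behaviour of returns was found in [4] to be a power law with a universal exponent. We have shown that in a typical single landscape on the Bethe lattice, with $T>1/2$, the same slow modes determine every trap depth. The deep traps that create the slow modes also act as probes of the shallow ones. Finite connectivity is essential, since in the mean field limit $P(t)=e^{-t/\tau_o}$ says nothing about the other traps.

The restriction $T>1/2$ has a direct meaning in the proof. It is the range in which $B<\infty$, that is, in which returning excursions have finite mean duration in a fixed landscape. For $T\le1/2$ the slopes $\sigma_v$ are infinite, and we do not know whether uniqueness holds. On Erdős–Rényi or scale-free networks the line weights are no longer quantised as they are here, so another way of recognising the antiresonances would be needed. It also remains open how many excursions Corollary 2 really requires.

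## A Hot attachments

Here we prove Lemma 3. For a lifetime, both bounds follow from the density of $\omega\tau$. For a branch we adapt the method of [15, sections 3 and 5].

To a point $\zeta$ of the closed upper half-plane, associate the law of $\operatorname{Re}\zeta+Z\operatorname{Im}\zeta$, where $Z$ is a standard Cauchy variable. This correspondence turns sums into convolutions. It also commutes with the real Möbius maps that preserve the upper half-plane.

Let $m^{[n]}$ be the result of iterating the cavity equation $n$ times from the value $1/K$. By strong resolvent convergence, $m^{[n]}\to m$. Let $X_n$ have the disorder average of the law associated with $Km^{[n]}-1$. Then $X_0=0$, and in law
$$X_{n+1}=\frac{\Sigma}{K^2-\Sigma},\qquad\Sigma=V+\sum_{l=1}^KX_n^{(l)},\qquad V=K(\omega+\eta Z)\tau ,$$
with independent summands. Since $\mathbb P(\omega+\eta Z>3\epsilon)\le\eta/\epsilon\le p$, the density of $V$ on $(\theta,\infty)$ is at most $Cp\theta^{-T-1}$. Also $\mathbb P(V>\theta/10)=o(1)$.

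We claim that $X_n$ has a density at most $\alpha x^{-2}$ on $(\theta,\infty)$, where $\alpha=C_1p\theta^{-T-1}$ and $C_1$ is large. Assume this for $n$. Then $\mathbb P(X_n>\theta)\le\alpha/\theta=o(1)$. Since $1/X_{n+1}=K^2/\Sigma-1$, it suffices to show that $\Sigma$ has density at most $K^2\alpha y^{-2}$ for
$$\frac{K^2\theta}{1+\theta}<y<K^2 .$$
When $\Sigma=y$, the largest summand is at least $y/(K+1)>\theta$. Split according to which summand is largest, and condition on the others.

- If it is $V$, the contribution to the density is at most $Cp\theta^{-T-1}\le C'p\theta^{-T-1}y^{-2}$.
- Suppose it is one of the $X_n^{(l)}$, the others are at most $\theta$, and $V\le\theta/10$. Then it is at least $y-(K-0.9)\theta\ge0.72\,y$. The total contribution is at most $K\alpha(0.72\,y)^{-2}\le0.97K^2\alpha y^{-2}$, since $K\ge2$.
- In the remaining cases the other summands satisfy a condition of probability $o(1)$. The contribution is $o(1)\,\alpha y^{-2}$.

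For large $C_1$ and small $\epsilon$, the sum is at most $K^2\alpha y^{-2}$. This proves the claim, and the bound passes to the weak limit.

Finally, given $m$, the associated Cauchy variable lies in $[\operatorname{Re}m,\operatorname{Re}m+\operatorname{Im}m]$ with probability $1/4$. If $m$ is $\theta$-hot, this interval lies above $1/K+\theta$. Hence $\mathbb P(\theta\text{-hot})\le4\alpha/\theta$.

If in addition $|m-\zeta|\le r$ with $\operatorname{Im}\zeta\le0$, then $\operatorname{Im}m\le r$. The interval is then contained in $[\operatorname{Re}\zeta-r,\operatorname{Re}\zeta+2r]$. The probability of this event is therefore at most $12K\alpha\theta^{-2}r$. ∎
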